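\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Wa}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{A Converse for the Two-Phase Gaussian Two-Way Relay Channel with Strong Downlinks, at All Uplink SNRs and All Downlink Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We bound the sum capacity of the two-phase Gaussian two-way relay channel without direct link when the downlinks are strong. The converse holds for all codebooks and all relay mappings. For phases of equal length, we determine asymptotically the gap between the sum capacity and the uplink cut-set bound within a factor $1+1/(P+P^2)$, where $P$ is the smaller uplink signal-to-noise ratio (SNR). This holds for every pair of uplink SNRs, including equal ones, and every ratio of the downlink SNRs. If the uplink SNRs satisfy an explicit separation condition and the stronger sender also has the stronger downlink, the factor can be removed. Hybrid digital-analog relaying then attains the leading term of the gap, and layered lattice compress-and-forward does not. Under the same condition, with equal and sufficiently strong downlinks, single-layer compress-and-forward achieves the sum capacity exactly. The proofs use a new convexity property of relative entropy along curves of noise covariance matrices.

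\begin{IEEEkeywords}
Compress-and-forward, converse, Gaussian channel, hybrid coding, side information, two-way relay channel.
\end{IEEEkeywords}

\section{Introduction}
In the Two-Way Relay Channel (TWRC), terminals T$_1$ and T$_2$ can reach each other only through a relay. They first transmit together in a Multiple Access (MAC) phase, and the relay answers in a Broadcast (BC) phase. Each terminal knows its own contribution to what the relay has heard. The capacity of the Gaussian version of this channel is not known.

One family of strategies uses the codebooks at the relay. The relay decodes either both messages \cite{kim} or a sum of lattice codewords \cite{wilson,nam}. The lattice scheme comes within half a bit of the cut-set bound, but its rates stop increasing once the downlinks are strong enough.

A second family ignores the codebooks. In Compress-and-Forward (CF) \cite{schnurr,gunduz,kim}, the relay describes its observation with a Wyner-Ziv code, and the rates tend to the uplink cut-set bound as the downlinks improve. Smirani \emph{et al.} \cite{smirani} realized CF with nested lattices (scheme LCF1) and added a refinement layer for the terminal with the better downlink (scheme LCF2). The relay can also send its quantization error in analog form. This idea comes from joint source-channel coding \cite{kochman,wnc,gao}, and was applied to the TWRC in \cite{minero}.

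The work \cite{smirani} leaves two questions open. How much is lost by ignoring the codebooks? And is a refinement layer the right way to serve the better terminal? Both questions call for a converse that covers structured codes. Optimality of CF has been proved for relays that are denied the codebooks \cite{estella}. For the one-way relay channel, the cut-set bound was improved in \cite{wu,elgamal}. We know of no published converse that answers these questions for the Gaussian TWRC.

In this paper, we address both for strong downlinks. With phases of equal length, Theorem \ref{T1} bounds the gap to the uplink cut-set bound for all uplink SNRs and all downlink ratios. For example, if both uplink SNRs equal $P$ and both downlink SNRs equal $\Gamma\to\infty$, the gap in nats lies asymptotically between
\[
\frac{P}{2\Gamma}\cdot\frac{P+P^2}{1+P+P^2}\qquad\text{and}\qquad\frac{P}{2\Gamma}.
\]
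For separated uplink SNRs on a reciprocal channel, the two bounds meet to first order, and LCF2 misses the optimal coefficient. Theorem \ref{T2} treats any time division, and gives a region in which CF is exactly optimal. We do not prove exact optimality for equal uplink SNRs. The downlink thresholds are not computed, and protocols with several interactive rounds are not covered.

The main difficulty is that good codes look Gaussian only through enough noise. A relay could exploit any structure left in the sum of two codewords, as it does in \cite{wilson,nam}. We show that this sum looks Gaussian at a noise level strictly below the one at which each codeword does. This follows from Theorem \ref{T4}, whose proof is close in spirit to Villani's proof of Costa's inequality \cite{villani}. We also borrow the use of transport inequalities in converses from \cite{pw}, auxiliary observations from \cite{gn}, and the description of near-extremizers as Gaussian mixtures from \cite{els}.

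Section \ref{S2} gives the model and some tools. Section \ref{S3} states the capacity results and derives them from an extremal inequality. Sections \ref{S4} and \ref{S5} prove that inequality. Section \ref{S6} evaluates the bounds, and Section \ref{S7} concludes.

\noindent\textbf{Notations:} Logarithms are natural. Entropies, informations and divergences of vectors are divided by the length $n$ of the MAC phase. Likewise $\langle U,U'\rangle=\frac1n\E[U\cdot U']$ and $\|U\|^2=\langle U,U\rangle$, with the Frobenius product for matrices. The letter $G$, with or without indices, denotes a fresh standard Gaussian vector. The indices $i,j$ always satisfy $\{i,j\}=\{1,2\}$.

\section{System Model}\label{S2}
We use the model of \cite{smirani}, with the gains absorbed into the SNRs.
\begin{enumerate}[label={a.\arabic*}]
\item A fraction $\alpha\in(0,1)$ of the channel uses forms the MAC phase, and the rest forms the BC phase.
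\item T$_i$ maps its uniform message to $X_i\in\mathbb R^n$ with $\|X_i\|^2\le P_i$. The messages are independent, and $P_1\ge P_2>0$.
\item The relay observes $Y=S+Z$, where $S=X_1+X_2$ and $Z$ is standard Gaussian.
\item The relay sends any function $U$ of $Y$ with unit average power, and T$_k$ observes $W_k=\sqrt{\Gamma_k}\,U+G_k$.
\item T$_k$ decodes from $W_k$ and its own message, with vanishing average error probability.
\end{enumerate}
The sum capacity $C_\Sigma$ is the supremum of $R_{12}+R_{21}$, in nats per channel use. We write $X=(X_1,X_2)$ and
\begin{gather*}
s_i=1+P_i,\qquad v=1+P_1+P_2,\qquad \kappa_i=\frac{P_i}{s_i},\qquad F_i=1+\frac1{P_is_i},\\
\phi_i(Q)=\frac12\log\Big(1+\frac{P_i}{1+Q}\Big),\qquad \psi(Q)=\frac12\log\Big(1+\frac1Q\Big).
\end{gather*}
The uplink cut-set bound is $\alpha[\phi_1(0)+\phi_2(0)]$. We call the uplinks \emph{separated} if
\begin{equation}\label{sep}
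P_1P_2(P_1-P_2-1)>(1+P_2)^2 .
\end{equation}
For instance, \eqref{sep} holds whenever $P_2\ge1/4$ and $P_1\ge P_2+3$.

Centering the codewords and adding two orthogonal deterministic vectors, which the relay can remove, changes no mutual information. We may therefore assume that the inputs are bounded and that
\begin{equation}\label{norm}
\|X_i\|^2=P_i,\qquad\langle X_1,X_2\rangle=0 .
\end{equation}

\subsection*{Fundamentals on Gaussian Approximation}
Let $D(U|\F\,\|\,\mu,\omega)$ be the mean divergence of the law of $U$ given $\F$ from $\N(\mu,\omega I)$. The mean $\mu$ may depend on $\F$, and a matrix $\omega$ stands for $\omega\otimes I_n$. Let $\Wa(U,U'|\F)$ be the minimum of $\|U-U'\|^2$ over couplings of the two conditional laws. We use the following standard facts.
\begin{itemize}
\item Talagrand's inequality \cite{tal}: $\Wa(U,\mu+\sqrt\omega G|\F)\le2\omega D(U|\F\|\mu,\omega)$.
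\item The logarithmic Sobolev inequality \cite{gross}: $D(U|\F\|\mu,\omega)$ is at most $\omega/2$ times the relative Fisher information. With de Bruijn's identity, it gives
\begin{equation}\label{contr}
D(U+\sqrt sG|\F\|\mu,\omega+s)\le\frac{\omega}{\omega+s}D(U|\F\|\mu,\omega).
\end{equation}
\item The I-MMSE relation \cite{gsv}: the derivative of $I(U;\sqrt\gamma U+G|\F)$ in $\gamma$ is half the minimum mean square error (MMSE), which is nonincreasing in $\gamma$.
\item If $\zeta$ is a function of $\F$, expanding the Gaussian density gives
\begin{equation}\label{shift}
D(U+\zeta|\F\|0,\omega)\le2D(U|\F\|0,\omega)+\|\zeta\|^2/\omega .
\end{equation}
\end{itemize}

\begin{lemma}\label{L1}
Let $D(N|\F\|0,1)\le\delta$ and $0<\theta<1$. On an enlarged probability space, $N=N_1+N_2$, where $N_1\sim\N(0,(1-\theta)I)$ is independent of $\F$ and $D(N_2|\F,N_1\|0,\theta)\le2\delta/\theta$.
\end{lemma}
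\begin{IEEEproof}
Put $U_1=(1-\theta)N+\sqrt{\theta(1-\theta)}G$ and $U_2=N-U_1$. By the chain rule, the divergences $\delta_1=D(U_1|\F\|0,1-\theta)$ and $\delta_2=D(U_2|\F,U_1\|0,\theta)$ have sum at most $\delta$. Talagrand's inequality gives $U_1=N_1+\zeta$ with $\|\zeta\|^2\le2(1-\theta)\delta_1$, where $N_1$ is generated from $(\F,U_1)$. Take $N_2=U_2+\zeta$, and apply \eqref{shift} and convexity of divergence.
\end{IEEEproof}

For $\ell\in\mathbb R^k$ and $\xi\in\mathbb R^n$, write $\ell\xi=(\ell_1\xi,\dots,\ell_k\xi)$. For $\delta=0$, the next lemma is a form of the log-Harnack inequality (see \cite{bgl}).

\begin{lemma}\label{L2}
Let $A=\ell\xi+N$ with $D(N|\F,\xi\|0,1)\le\delta$. Suppose that $s\ge0$, $s|\ell|^2\le1/2$ and $\Wa(\xi+\sqrt sG,\xi'|\F)\le w$. Then, for $\omega>0$ and any function $\mu$ of $\F$,
\[
D(A|\F\|\ell\mu,I+\omega\ell\ell^T)\le D(\xi'|\F\|\mu,\omega+s)+8\delta+2|\ell|^2w .
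\]
\end{lemma}
\begin{IEEEproof}
Apply Lemma \ref{L1} given $(\F,\xi)$ with $\theta=1/2$. Split $N_1=\sqrt s\,\ell G+N_3$ into independent Gaussian vectors. Couple $\xi+\sqrt sG=\xi'+\zeta$ with $\|\zeta\|^2\le w$, using fresh randomness. Then $A=\ell\xi'+N_3+(N_2+\ell\zeta)$, and $N_3$ is independent of $(\F,\xi')$. By \eqref{shift}, the divergence of $N_2+\ell\zeta$ from $\N(0,I/2)$, given $(\F,\xi',N_3)$, is at most $8\delta+2|\ell|^2w$. The chain rule and data processing finish the proof.
\end{IEEEproof}

\begin{lemma}\label{L3}
Let $W$ and $\xi$ be functions of $V$, and put $\iota(\gamma)=I(\xi;\sqrt\gamma\xi+G|W)$. If $A=\ell\xi+N$ with $D(N|V\|0,1)\le\delta$, then for $0<\theta<1$,
\[
\iota\Big(\frac{|\ell|^2}{1+\theta}\Big)-\frac\delta\theta\le I(V;A|W)\le\iota\Big(\frac{|\ell|^2}{1-\theta}\Big)+\frac{2\delta}\theta .
\]
\end{lemma}
\begin{IEEEproof}
By Lemma \ref{L1}, $I(V;A|W)\le I(V;\ell\xi+N_1|W)+I(V,N_1;N_2)$, which gives the upper bound. For the lower bound, couple $N=G+\zeta$ with $G$ independent of $V$ and $\|\zeta\|^2\le2\delta$. Put $A'=\ell\xi+G+\sqrt\theta G'$. Then $I(V;A'|W)\le I(V;A|W)+I(V,A;\sqrt\theta G'-\zeta)$, and the last term is at most $\delta/\theta$.
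\end{IEEEproof}

\section{Sum Capacity Bounds for TWRC}\label{S3}
\begin{theorem}\label{T1}
Assume a.1 to a.5 with $\alpha=1/2$. Define
\[
\mathcal G=\frac{\phi_1(0)+\phi_2(0)}2-C_\Sigma,\qquad Q_1=\frac{s_1}{\Gamma_2},\qquad Q_2=\max\Big\{\frac{s_2}{\Gamma_1},\frac{s_1}{\max(\Gamma_1,\Gamma_2)}\Big\}.
\]
For fixed $P_1\ge P_2>0$, as $\min(\Gamma_1,\Gamma_2)\to\infty$ and uniformly in $\Gamma_1/\Gamma_2$,
\begin{equation}\label{main}
\frac{1-o(1)}4\Big(\frac{\kappa_1Q_1}{F_1}+\frac{\kappa_2Q_2}{F_2}\Big)\le\mathcal G\le\frac{1+o(1)}4(\kappa_1Q_1+\kappa_2Q_2).
\end{equation}
If \eqref{sep} holds, $F_1$ can be replaced by $1$. If in addition $\Gamma_1/s_2\ge\Gamma_2/s_1$, so can $F_2$, and then $\mathcal G\sim(\kappa_1Q_1+\kappa_2Q_2)/4$.
\end{theorem}

\begin{theorem}\label{T2}
Assume a.1 to a.5 with any $\alpha$. Put $\Lambda_k=(1+\Gamma_k)^{(1-\alpha)/\alpha}$, $\Lambda=\max(\Lambda_1,\Lambda_2)$ and
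\[
R_{\rm CF}(x)=\alpha\Big[\phi_1\Big(\frac{s_1}{x-1}\Big)+\phi_2\Big(\frac{s_1}{x-1}\Big)\Big].
\]
\begin{enumerate}[label=(\alph*)]
\item For each $F>F_2$, we have $C_\Sigma\le R_{\rm CF}(F\Lambda)$ once $\Lambda$ exceeds a threshold that depends only on $P_1,P_2,F$.
\item Suppose that \eqref{sep} holds, that $\Lambda_1\le\Lambda_2$, and that $(\Lambda_1-1)/s_2\ge(\Lambda_2-1)/s_1$. Then $C_\Sigma=R_{\rm CF}(\Lambda)$ once $\Lambda$ exceeds a threshold that depends only on $P_1,P_2$.
\end{enumerate}
\end{theorem}

For equal downlinks, $R_{\rm CF}(\Lambda)$ is the sum rate of LCF1 \cite[Theorem 1]{smirani}.

The idea of the converse is that the downlink carries both a message and some information about the noise $Z$. We show that rates close to the uplink bound force the second part to be large. Subsection \ref{S3a} recalls the achievable rates, Subsection \ref{S3b} states this trade-off, and Subsection \ref{S3c} deduces the two theorems.

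\subsection{Achievable Rates}\label{S3a}
With Gaussian codebooks and quantization noise of variance $Q$, CF achieves the rates $\alpha\phi_1(Q)$ and $\alpha\phi_2(Q)$ provided that $1+s_i/Q<\Lambda_j$ for both $i$ \cite[Theorem 5]{kim}. This gives the achievability in Theorem \ref{T2}(b).

For $\alpha=1/2$ we use the hybrid coding bound for the TWRC \cite{minero}, in the following single-letter form. Let the relay input $U$ be a function of $Y$ and of a description $T$ of $Y$. If $I(T;Y)<I(T;X_j,W_j)$ for both $j$, then the rates $\frac12I(X_i;T,W_j|X_j)$ are achievable. Take Gaussian inputs and
\[
T=(U_0,Y+N),\qquad U=U_0+\sqrt{p\theta}\,N,
\]
where $U_0\sim\N(0,1-p)$ and $N\sim\N(0,1/\theta)$ are independent, with $p\in[0,1]$ and $\theta>0$.

The pair $(T,W_j)$ amounts to an observation of $Y$ with noise variance $1/q_j$, where $q_j=\theta(1+p\Gamma_j)$. The decoding condition is equivalent to $I(T,W_j;Y|X_j)<I(T,Y;W_j|X_j)$, that is, to $q_j<\Gamma_j/s_i$. The resulting rate is $\frac12\phi_i(1/q_j)$.

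Now $Q_2/Q_1$ lies between $1$ and $\Gamma_2/\Gamma_1$, while $q_2/q_1$ takes every value between $1$ and $(1+\Gamma_2)/(1+\Gamma_1)$. Also $1/Q_i\le\Gamma_j/s_i$. We can therefore choose $p,\theta$ with $q_j=(1-o(1))/Q_i$ for both $i$. Since $\phi_i(0)-\phi_i(Q)\sim\kappa_iQ/2$ as $Q\to0$, the upper bound in \eqref{main} follows.

\subsection{An Extremal Inequality}\label{S3b}
For a Markov chain $X-Y-W$, define
\[
r_i(W)=I(X_i;W|X_j),\qquad a(W)=I(Y;W|X).
\]
If the inputs are Gaussian and $W=Y+\sqrt QG$, these equal $\phi_i(Q)$ and $\psi(Q)$. For $\eta>0$, we measure the distance of the codes from Gaussian by
\[
d_i=D(X_i+\sqrt{1+\eta}\,G\,\|\,0,s_i+\eta),\qquad d=d_1+d_2 .
\]

\begin{theorem}\label{T3}
For all $P_1\ge P_2>0$ and $\epsilon>0$ there are $\eta,Q_0,K>0$ with the following property. Let $X_1,X_2$ be independent and bounded, in any dimension, and satisfy \eqref{norm}. Let $a(W)<\infty$ and $0<Q^*\le Q_0$. Put
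\[
\lambda_i=\frac{P_iQ^*}{s_i+Q^*},\qquad L_i=\phi_i(Q^*)-r_i(W)+\lambda_i\,[a(W)-\psi(Q^*)].
\]
Then, for both $i$,
\begin{equation}\label{E1}
L_i\ge\tfrac12d_i-\epsilon d-\lambda_i\big(\tfrac12\log F_i+\epsilon\big).
\end{equation}
If \eqref{sep} holds, then moreover
\begin{equation}\label{E2}
L_1\ge\tfrac12d_1-\epsilon d,\qquad L_2\ge\tfrac12d_2-\epsilon d-KQ^*L_1 .
\end{equation}
\end{theorem}

\subsection{Rate Analysis}\label{S3c}
By Fano's inequality, $R_{ij}\le\alpha\,r_i(W_j)$ up to a term that vanishes with the block length. We omit this term. For either output $W_k$,
\begin{equation}\label{cut}
r_i(W_k)+a(W_k)=I(Y;W_k|X_j)\le\tfrac12\log\Lambda_k .
\end{equation}
Only the marginal laws of the outputs matter, so we take the weaker output to be a degraded version of the stronger one, denoted by $W_+$.

\emph{Proof of Theorem \ref{T2}.} Both rates are bounded by those computed with $W_+$. Put $\delta=\frac12\log F$ in part (a) and $\delta=0$ in part (b). Choose $Q^*=s_1/(e^{2\delta}\Lambda-1)$, so that $\phi_1(Q^*)+\psi(Q^*)=\frac12\log\Lambda+\delta$. Define $\lambda$ by $\lambda=(1-\lambda)\lambda_1+\lambda_2$, so that $0<\lambda\le2Q^*$.

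Take $\epsilon\le1/8$, and in part (a) also $\epsilon\le\frac12\log(F/F_2)$. For large $\Lambda$, \eqref{E1} in part (a) and \eqref{E2} in part (b) give $(1-\lambda)L_1+L_2\ge-\lambda\delta$. Together with \eqref{cut}, this yields
\[
(1-\lambda)[r_1-\phi_1(Q^*)]+[r_2-\phi_2(Q^*)]\le\lambda[a+\delta-\psi(Q^*)]\le\lambda[\phi_1(Q^*)-r_1].
\]
Hence $r_1+r_2\le\phi_1(Q^*)+\phi_2(Q^*)$, as claimed.

\emph{Proof of Theorem \ref{T1}.} By achievability, it suffices to consider codes with $r_i(W_j)\ge\phi_i(0)-o(1)$ for both $i$. Then \eqref{cut} gives $e^{2a(W_j)}\le(1+o(1))\Gamma_j/s_i$. If $\Gamma_1\le\Gamma_2$, then $a(W_1)\le a(W_2)$. If $\Gamma_1>\Gamma_2$, then
\[
a(W_1)-a(W_2)\le I(U;W_1|W_2)\le\frac12\log\frac{1+\Gamma_1}{1+\Gamma_2}.
\]
In all cases, therefore, $e^{2a(W_j)}\le(1+o(1))/Q_i$.

Fix $\epsilon\le1/4$. We can choose $Q_i^*=(1-o(1))e^{-2\epsilon}Q_i/F_i$ such that $\psi(Q_i^*)\ge a(W_j)+\frac12\log F_i+\epsilon$. Applying \eqref{E1} to $W_j$ gives
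\begin{equation}\label{link}
r_i(W_j)\le\phi_i(Q_i^*)-\tfrac12d_i+\epsilon d .
\end{equation}
The numbers $d_i$ do not depend on the output. When we add \eqref{link} for $i=1,2$, their total contribution is nonpositive. Letting $\epsilon\to0$ proves the lower bound in \eqref{main}.

Under \eqref{sep}, the first inequality in \eqref{E2} gives \eqref{link} for $i=1$ with $Q_1^*=(1-o(1))Q_1$. If also $\Gamma_1/s_2\ge\Gamma_2/s_1$, then $e^{2a(W_+)}\le(1+o(1))/Q_2$. Choose $Q_2^*=(1-o(1))Q_2$ with $\psi(Q_2^*)\ge a(W_+)$, and apply the second inequality in \eqref{E2} to $W_+$. There $L_1\le\phi_1(0)-r_1(W_+)=o(1)$. So \eqref{link} holds for $i=2$ up to $o(Q_2)$, which completes the proof.

\section{Gaussian Approximation of the Received Sum}\label{S4}
\begin{theorem}\label{T4}
Let $\xi\in\mathbb R^{kn}$ be bounded and let $\Pi\succeq0$ be a $k\times k$ matrix. For $\Sigma\succ0$, put
\[
\mathcal D(\Sigma)=D\big(\xi+(\Sigma^{1/2}\otimes I_n)G\,\|\,0,\Pi+\Sigma\big).
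\]
Then $\mathcal D$ is convex along every $C^2$ curve of positive definite matrices that satisfies
\begin{equation}\label{curve}
\Sigma''\preceq\Sigma'\,\Omega\,\Sigma',\qquad\text{where }\Omega=2(\Pi+\Sigma)^{-1}-\Sigma^{-1}.
\end{equation}
\end{theorem}

The derivative $\Sigma'$ may be indefinite. This is what allows us to trade noise in one observation against noise in another.

\subsection{Proof of the Convexity}
Let $p$ be the density of the noisy vector and $\varphi$ the reference Gaussian density. Put $f=\log(p/\varphi)$, $H=\nabla^2f$, $N=\Sigma'$ and $z=N\nabla f$, omitting the factors $\otimes I_n$. The derivatives of $\log p$ grow at most linearly, which justifies the integrations by parts below.

Both densities solve $\partial p=\frac12\tr(N\nabla^2p)$, where $\partial$ is the derivative along the curve. Let $\mathcal Lh=\frac12\tr(N\nabla^2h)+\nabla\log p\cdot N\nabla h$. Integration by parts gives $\partial\,\E h=\E[(\partial-\mathcal L)h]$. Direct differentiation gives
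\[
(\partial-\mathcal L)f=-\tfrac12\nabla f\cdot N\nabla f,\qquad(\partial-\mathcal L)\nabla f=-(\Pi+\Sigma)^{-1}z .
\]
Hence $2n\mathcal D'=-\E[\nabla f\cdot N\nabla f]$, and
\[
2n\mathcal D''=\E\big[\tr(NHNH)+2z\cdot(\Pi+\Sigma)^{-1}z-\nabla f\cdot\Sigma''\nabla f\big].
\]
The first term can be negative. To bound it, we use the Bochner identity for the vector field $z$, which follows from two integrations by parts:
\[
0\le\E(\dv z+z\cdot\nabla\log p)^2=\E\tr(NHNH)-\E[z\cdot(\nabla^2\log p)z].
\]
A Gaussian convolution satisfies $\nabla^2\log p\succeq-\Sigma^{-1}$. Therefore $2n\mathcal D''\ge\E[\nabla f\cdot(N\Omega N-\Sigma'')\nabla f]\ge0$, which proves Theorem \ref{T4}.

\subsection{A Noise Margin for the Sum}
\begin{proposition}\label{P1}
Let $0<c_j<\kappa_i$. For all sufficiently small $\eta>0$ there is a constant $C$, depending only on $P_1,P_2,c_j,\eta$, with the following property. The divergence of
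\[
\big(S+\sqrt{1-\eta}\,G,\ X_j+G'/\sqrt{c_j}\big)
\]
from its law under i.i.d.\ Gaussian inputs of powers $P_1,P_2$ is at most $Cd$.
\end{proposition}

The sum is observed with noise $1-\eta$, whereas $d$ concerns the codewords with noise $1+\eta$.

\begin{IEEEproof}
Use Theorem \ref{T4} for $\xi=(S,X_j)$, with $\Pi$ its covariance under Gaussian inputs. Put $t=1+2\eta\le2$, and call $\Sigma$ \emph{good} if $\mathcal D(\Sigma)\le Cd$ for some such constant $C$. By data processing, any matrix larger than a good one is good.

\emph{Step 1: if $1/\tau<\kappa_i$, then $\diag(t,\tau)$ is good for small $\eta$.} Consider the observation with noise $\diag(1+\eta,\tau-\eta)$. Replace $X_i+\sqrt{1+\eta}G$ by a Gaussian vector of the same power. By Talagrand's inequality, this costs at most $2(s_i+\eta)d_i$ in $\Wa$.

The new pair is a Gaussian observation of $X_j$ with SNR $1/(s_i+\eta)+1/(\tau-\eta)$. For small $\eta$ this SNR is below $1/(1+\eta)$, so the divergence of the new pair is at most $d_j$. By Talagrand's inequality again, the original pair is within $Cd$ of Gaussian in $\Wa$. Adding noise $\eta I$ turns a $\Wa$ bound into a divergence bound, with a factor $1/(2\eta)$. This proves the claim.

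\emph{Step 2: a margin with a very noisy second observation.} Fix a large $\tau_0\ge21$, put $\varepsilon=1/(16\tau_0)$, and consider
\[
\Sigma(x)=\begin{pmatrix}t-\varepsilon x(1-x)&tx\\tx&\tau_0+9x(1-x)\end{pmatrix},\qquad0\le x\le1 .
\]
The matrix $\Sigma(0)$ is good by Step 1. At $x=1$, the difference of the two observations is $X_i$ plus noise of variance $\tau_0-t$, independent of the first noise. So $\Sigma(1)$ is good by Step 1 with $i$ and $j$ exchanged.

Let $R=\diag(1,\sqrt{\tau_0})$. As $\tau_0\to\infty$, the matrix $R\Omega R$ tends to $\diag\big(2/(v-1+t)-1/t,\,1\big)$, uniformly in $x$ and $t\in[1,2]$. So we can fix $\tau_0$, independently of $\eta$, such that $\Omega\succeq\diag(-2,1/(2\tau_0))$. The diagonal entries of $\Sigma'$ are bounded by $\varepsilon$ and $9$ in absolute value. Thus, for $y\in\mathbb R^2$,
\[
y^T\Sigma'\Omega\Sigma'y\ge\Big(\frac1{4\tau_0}-4\varepsilon^2\Big)y_1^2-\Big(16+\frac{81}{2\tau_0}\Big)y_2^2\ge2\varepsilon y_1^2-18y_2^2=y^T\Sigma''y .
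\]
By Theorem \ref{T4}, $\Sigma(1/2)$ is good. For $\eta\le\varepsilon/32$, it is smaller than $\diag(1-\varepsilon/16,\tau_1)$, where $\tau_1=\tau_0+3+8/\varepsilon$. That diagonal matrix is therefore good.

\emph{Step 3: propagation of the margin.} A diagonal curve whose squared entries are affine satisfies $\Sigma''=-\Sigma'\Sigma^{-1}\Sigma'$, and hence \eqref{curve}. Choose $1/\kappa_i<\tau_2<1/c_j$. Next choose $x\in(0,1)$ with $x\tau_1^2+(1-x)\tau_2^2\le c_j^{-2}$. For small $\eta$, we also have
\[
x(1-\varepsilon/16)^2+(1-x)t^2\le(1-\eta)^2 .
\]
Convexity between the good matrices $\diag(1-\varepsilon/16,\tau_1)$ and $\diag(t,\tau_2)$ now shows that $\diag(1-\eta,1/c_j)$ is good.
\end{IEEEproof}

\section{Proof of the Extremal Inequality}\label{S5}
We refine $W$ to a description $V$ given which a slightly smoothed $Y$ is nearly Gaussian. We then compare the rates with those of a Gaussian model. Finally, we show that the errors are smaller than the rate losses that accompany them.

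By quantizing $W$ and passing to the limit, we may assume that it takes finitely many values. Put $b=vQ^*/(v+Q^*)$. The order in which the parameters are chosen is
\[
(c_1,c_2),\qquad\eta,\qquad\sigma,\qquad Q_0 .
\]
Constants $C$ may depend on $P_1,P_2,\epsilon,c_1,c_2,\eta$. Constants $K$ may also depend on $\sigma$. Neither depends on $n$, the codes, $W$ or $Q^*$. Statements for ``small $b$'' are ensured by the choice of $Q_0$.

\subsection{Refinement of the Relay Description}\label{S5a}
Fix a constant $u>0$, specified in Subsection \ref{S5c}. Let $Y_\tau$ and $Y'_\tau$ be $Y$ plus two independent Brownian motions at time $\tau$. Define
\[
g_\tau=Y_\tau+(\tau+b)\nabla\log p(Y_\tau|W),\qquad J_\tau=I+(\tau+b)\nabla^2\log p(Y_\tau|W),
\]
where $p$ is the conditional density of $Y_\tau$. Thus $J_\tau$ is the Jacobian of $g_\tau$.

Tweedie's formula shows that $\E[g_\tau|W,Y_{\tau'}]=g_{\tau'}$ for $\tau\le\tau'$. The Fisher information of $Y_\tau$ given $W$ has derivative $-\|\nabla^2\log p\|^2$ \cite{villani}. Differentiating $\|g_\tau\|^2$ therefore gives
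\begin{equation}\label{mart}
\|g_\tau-g_{\tau'}\|^2=\int_\tau^{\tau'}\|J_x\|^2dx .
\end{equation}
Put $\Xi=\|g_b-g_u\|^2$.

\begin{lemma}\label{L4}
For small $b$, there are $t\in[b^{2/3},b^{1/3}]$ and a description $V=(W,T)$, with $T$ generated from $(Y,W)$, with the following properties. Define
\begin{gather*}
M=\E[Y|V],\qquad\beta=\|Y-M\|^2,\qquad\Delta_0=D(Y|V\|M,b),\\
w=\Wa(Y+\sqrt tG,\,M+\sqrt{\beta+t}\,G|V),\qquad\Upsilon(\tau)=I(V;Y'_\tau|W).
\end{gather*}
Then $0<\beta\le14t$, and
\begin{align}
w&\le1260\,\Xi/\log(1/b),\label{loc1}\\
I(Y;V|W)&\le\Upsilon(u)+3\,\Xi/t,\label{loc2}\\
\Xi&\le8b\Delta_0+36u\,[\Upsilon(u)-\Upsilon(2u)].\label{loc3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Average $e=t\|J_t\|^2+\|g_t-g_{3t}\|^2$ against $dt/t$ over $[b^{2/3},b^{1/3}]$. By \eqref{mart}, some $t$ has $e\le7\,\Xi/\log(1/b)$. Fix this $t$, and write $g=g_t$, $J=J_t$ and $q=t+b\le2t$. Take
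\[
T=g+\sqrt{t/2}\,G_0 .
\]
The Fisher information of $Y_t$ given $W$ is at most $1/t$. So $\beta\le\|Y-T\|^2\le14t$. Also $\beta>0$, because $I(Y;V)$ is finite.

\emph{The description $V$ nearly determines $g$.} Put $\xi=Y_t-g$, and write $Y_{3t}=T_1+z$ with $T_1=g+\sqrt tG_1$ and $z=\xi+\sqrt tG_2$. Then
\begin{align}
I(g;T|W)&\le I(T;Y_{3t}|W)+\|g_t-g_{3t}\|^2/t\notag\\
&\le I(g;T_1|W)+I(T,T_1;z|W)+\|g_t-g_{3t}\|^2/t .\label{dec}
\end{align}
The pair $(T,T_1)$ can be replaced by its sufficient statistic $T^*=g+\sqrt{t/3}\,G^*$. For a test vector field $h(z,T^*,W)$, integration by parts in $Y_t$ and in $G_2$ gives, respectively,
\begin{align*}
\E\tr[(I-J)\nabla_zh]&=\E\big[h\cdot(\xi/q-\sqrt{3/t}\,JG^*)\big],\\
\E\tr[(tI+qJ)\nabla_zh]&=\E\big[h\cdot(\sqrt t\,G_2+qJG_2/\sqrt t)\big].
\end{align*}
Adding $q$ times the first line to the second gives
\[
(q+t)\E\dv_zh=\E\big[h\cdot\big(z+qt^{-1/2}J(G_2-\sqrt3G^*)\big)\big].
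\]
Hence the Fisher information of $z$ given $(T^*,W)$, relative to $\N(0,(q+t)I)$, is at most $4q^2\|J\|^2/(t(q+t)^2)$. The logarithmic Sobolev inequality yields $I(T,T_1;z|W)\le\frac83\|J\|^2$. On the other hand, the I-MMSE relation gives $I(g;T|W)-I(g;T_1|W)\ge\mmse(g|V)/(2t)$. So \eqref{dec} implies that $\mmse(g|V)\le6e$.

\emph{Proof of \eqref{loc1}.} Let $\bar g=\E[g|V]$. The score of $Y_t$ given $V$, relative to $\N(\bar g,qI)$, is $(g-\bar g)/q+\sqrt{2/t}\,JG_0$. The logarithmic Sobolev and Talagrand inequalities give $\Wa(Y_t,\bar g+\sqrt qG|V)\le28e$.

The Gaussian Poincar\'e inequality gives $\mmse(g|Y,W)\le t\|J\|^2$. Therefore $I(Y_t-Y;Y,V)\le\|J\|^2$, and $Y_t-Y$ can be replaced by fresh noise at a cost $2e$ in $\Wa$. Thus $\Wa(Y+\sqrt tG,\bar g+\sqrt qG|V)\le45e$.

Replacing $\bar g$ by the true mean $M$ reduces this quantity. Replacing $q$ by the true variance $\beta+t$ then multiplies it by at most $4$, by the triangle inequality. So $w\le180e$.

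\emph{Proof of \eqref{loc2}.} Let $g'_\tau$ be $g_\tau$ evaluated at $Y'_\tau$. We have $\|g-g'_t\|^2\le2e$ and $\|g'_t-g'_u\|^2\le\Xi$. Hence, for small $b$,
\[
I(Y;V|W,Y'_u)\le\|g-g'_u\|^2/t\le(4e+2\Xi)/t\le3\,\Xi/t .
\]

\emph{Proof of \eqref{loc3}.} Define $g^V_\tau$ as $g'_\tau$, but with conditioning on $V$ in place of $W$. It is again a reverse martingale, and $\E[g^V_\tau|W,Y'_\tau]=g'_\tau$. De Bruijn's identity gives
\[
\Delta_0\ge\int_0^b\frac{\|g^V_\tau-M\|^2}{2(\tau+b)^2}d\tau\ge\frac{\|g^V_b-M\|^2}{4b},\qquad-\Upsilon'(\tau)=\frac{\|g^V_\tau-g'_\tau\|^2}{2(\tau+b)^2}.
\]
So some $\tau\in[u,2u]$ has $\|g^V_\tau-g'_\tau\|^2\le18u[\Upsilon(u)-\Upsilon(2u)]$. For this $\tau$,
\[
\sqrt\Xi\le\|g'_b-g'_\tau\|\le\|g^V_b-g'_\tau\|\le\|g^V_b-M\|+\|g^V_\tau-g'_\tau\|,
\]
where the last step uses $\|g^V_b-g^V_\tau\|\le\|g^V_b-M\|$. Squaring gives \eqref{loc3}.
\end{IEEEproof}

\subsection{Comparison with a Gaussian Model}\label{S5b}
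Put $\hat Y=vM/(v-\beta)$ and $Q=v\beta/(v-\beta)$. Then $\|\hat Y\|^2=v+Q$, $\langle\hat Y,Y\rangle=v$ and $\|\hat Y-Y\|^2=Q$. By Lemma \ref{L4}, $Q$ tends to $0$ uniformly as $b\to0$.

The \emph{Gaussian model} has i.i.d.\ Gaussian inputs and $V=\hat Y=Y+\sqrt QG$. In this model, $Y$ given $V$ is $\N(M,\beta I)$. We write $\Delta(A|\F)$ for the divergence of the true conditional law of $A$ from the corresponding conditional law in the Gaussian model.

Take $\sigma\le\eta/4\le1/8$, and $b$ so small that $Q\le\sigma$. Split $Z$ into independent parts of variances $1-\eta$, $\eta-\sigma$ and $\sigma$. Adding them one at a time gives a Markov chain $S-B_0-B-Y-V$. Define
\[
A_0=\frac{B_0-(1-\eta)Y}{\eta},\qquad A_j^{(c)}=X_j+G_j/\sqrt c,\qquad A_j=A_j^{(c_j)} .
\]
The vector $A_0$ equals $S$ plus Gaussian noise that is independent of $(X,Z)$.

Proposition \ref{P1} gives $\Delta(B_0,A_j)\le Cd$. By the chain rule and \eqref{contr}, for $c\le c_j$,
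\[
\Delta(A_0,A_j|Y)\le Cd,\qquad\Delta(A_j^{(c)}|Y)\le Ccd,\qquad\Delta(B|Y)\le C\sigma d .
\]
For any of these observations $A$, and also for $A=Y'_u$ and $A=Y'_{2u}$, apply Lemma \ref{L2} with $\F=V$, $\xi=Y$ and $s=t$. For small $b$, it gives
\begin{equation}\label{trans}
\Delta(A|V)\le8\Delta(A|Y)+Kw .
\end{equation}
In particular, $\nu:=\Delta(B|V)\le C\sigma d+Kw$.

\subsubsection{The forward channel}
The chain rule gives $\Delta(B|V,B_0)\le\nu+Cd$. In the Gaussian model, $B$ given $(V,B_0)$ has mean $B_0+\rho(\hat Y-B_0)$ and variance $\rho(\sigma+Q)$, where $\rho=(\eta-\sigma)/(\eta+Q)\ge1/2$. Talagrand's inequality therefore provides a coupling
\begin{equation}\label{fwd}
\hat Y+\sqrt{(\sigma+Q)/\rho}\;G=B_0+(B-B_0)/\rho+\zeta,\qquad\|\zeta\|^2\le C\sigma(\nu+d),
\end{equation}
with $G$ independent of $(V,B_0,X)$. Apart from $\zeta$, the right side is $S$ plus independent Gaussian noise of variance $1+Q+(\sigma+Q)/\rho$.

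Next we bound the correlation errors $\chi_k=\langle\hat Y,X_k\rangle-P_k$. By \eqref{fwd}, $\E[\hat Y|B_0]=B_0+\bar\zeta$ with $\|\bar\zeta\|\le\|\zeta\|$. By Proposition \ref{P1}, $\E[X_k|B_0]=P_kB_0/(v-\eta)+f_k$ with $\|f_k\|^2\le Cd$. Since $B_0=(1-\eta)Y+\eta A_0$, we have $\langle\bar\zeta,B_0\rangle=\eta(\chi_1+\chi_2)$. The chain $X-B_0-\hat Y$ then gives
\[
\chi_k=\frac{\eta P_k}{v-\eta}(\chi_1+\chi_2)+\langle\bar\zeta,f_k\rangle .
\]
Because $\eta(v-1)/(v-\eta)\le1/2$, it follows that
\begin{equation}\label{chi}
|\chi_1|+|\chi_2|\le C\sqrt\sigma\,d+Kw .
\end{equation}

\subsubsection{An intermediate observation}
Fix $i$, put $\bar s=s_i+Q$, and for $16\sigma\le c\le c_j$ define
\[
O=\hat Y+c\bar sA_j^{(c)}=\hat Y+c\bar sX_j+\sqrt c\,\bar sG_j .
\]
In the Gaussian model, the cross term between $X_j$ and $\hat Y$ cancels in their density given $O$. So $X_j-O-\hat Y$ is a Markov chain in that model. The SNR of $O$, as an observation of $\hat Y$, is
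\begin{equation}\label{snrO}
\gamma^O=\frac1{\bar s}+\frac1{c\bar s^2}-\frac1{v+Q}\le\frac2c .
\end{equation}

Let $(A,R)$ be either $(S,B)$ or $(X_j,O)$. In both cases $A-R-\hat Y$ is Markov in the Gaussian model. Write each true density as the Gaussian-model density times a likelihood ratio. This gives
\[
I(R;V)-I(R;V|A)=\E\,\imath(A;\hat Y)+\Delta(R|V)+\Delta(R|A)-\Delta(R)-\Delta(R|A,V),
\]
where $\imath$ is the normalized information density of the Gaussian model. Its true expectation depends only on second moments. We have $\Delta(B|S)=0$, $\Delta(O|X_j,V)=0$ and $I(S;V)=I(B;V)-I(B;V|S)$. We obtain
\begin{align}
I(S;V)&\le\frac12\log\frac{v+Q}{1+Q}+|\chi_1+\chi_2|+\nu-\Delta(B),\label{upS}\\
I(O;V)-I(O;V|X_j)&\ge\frac12\log\frac{v+Q}{s_i+Q}-|\chi_j|+\Delta(O|X_j)-\Delta(O).\label{lowX}
\end{align}
The left side of \eqref{lowX} equals $I(X_j;V)-I(X_j;V|O)$.

We now compare $\Delta(O)$ with $\Delta(B)$. Put $\rho'=(v-\sigma)/(v+Q)$ and $s=(\sigma+Q)/\rho'\le4\sigma$. Talagrand's inequality gives $\Wa(\hat Y+\sqrt sG,B/\rho')\le2s\nu$. Also $s\gamma^O\le1/2$, by \eqref{snrO}. Apply Lemma \ref{L2} to the whitened $O$, with $\F$ trivial, $\xi=\hat Y$ and $\xi'=B/\rho'$. Using \eqref{trans}, we get
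\[
\Delta(O)\le\Delta(B)+8\Delta(O|V)+2\nu\le\Delta(B)+Ccd+Kw .
\]
Subtract \eqref{lowX} from \eqref{upS}, and note that $r_i(V)=I(S;V)-I(X_j;V)$. With \eqref{chi}, this gives
\begin{equation}\label{core}
r_i(V)+I(X_j;V|O)\le\phi_i(Q)-\Delta(O|X_j)+C(\sqrt\sigma+c)d+Kw .
\end{equation}

\subsubsection{First rate bound}
Take $c=16\sigma$, with $\sigma$ so small that $c\le c_j$ and $Q+c\bar s^2\le\eta/2$. We have $c\bar s^2\ge(\sigma+Q)/\rho$. So by \eqref{fwd}, given $X_j$, the vector $O-c\bar sX_j$ is within $C\sigma(\nu+d)$ in $\Wa$ of $S+\sqrt{1+Q+c\bar s^2}\,G$.

Add noise to the latter vector until its noise variance is $1+\eta$. Lemma \ref{L2}, with $\F=X_j$ and $\delta=s=0$, yields $d_i\le\Delta(O|X_j)+C\sigma(\nu+d)$. Since $r_i(W)\le r_i(V)$, \eqref{core} becomes
\begin{equation}\label{bdA}
r_i(W)\le\phi_i(Q)-d_i+C\sqrt\sigma\,d+Kw .
\end{equation}
We now fix $\sigma$ so that also $C\sqrt\sigma\le\epsilon/4$ in \eqref{bdA}.

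\subsection{The Cost of the Refinement}\label{S5c}
From here on we take $c=c_j$ in the definition of $O$, and write
\[
\Theta=d+w,\qquad\iota(\gamma)=I(\hat Y;\sqrt\gamma\hat Y+G|W).
\]

\subsubsection{Choice of the parameters}
Consider the Gaussian model at $Q=0$. As $c_j\uparrow\kappa_i$, we have $\gamma^O\to1/P_i-1/v$ and $1+1/(c_js_i^2)\to F_i$. As $c_1\uparrow\kappa_2$, the SNR of $A_1$ about $Y$ tends to
\[
\Big(s_2+\frac{P_1s_2}{s_2+P_1P_2}\Big)^{-1}-\frac1v .
\]
This exceeds $1/P_1-1/v$ exactly when \eqref{sep} holds. We choose $c_1,c_2$ so close to their limits that, for both $i$,
\[
\tfrac12\log\big(1+1/(c_js_i^2)\big)<\tfrac12\log F_i+\epsilon .
\]
If \eqref{sep} holds, we also require that the SNR of $A_1$ exceed the value of $\gamma^O$ for $i=1$.

Given $O$, the covariance of $S$ and $Y$ in this model is $\kappa_i\mathrm{Var}(Y|O)>0$. So the pair $(A_0,O)$ has a strictly larger SNR than $O$ alone. Choose $\gamma_i$ strictly between these two SNRs. Under \eqref{sep}, choose $\gamma_1$ also below the SNR of $A_1$. All these strict inequalities persist for small $Q$. Finally, put
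\[
u=\frac1{4\max(\gamma_1,\gamma_2)},\qquad m_i=\mmse(\hat Y|W,\sqrt{\gamma_i}\hat Y+G).
\]
The numbers $\gamma_i$ and $u$ depend only on $P_1,P_2,c_1,c_2,\eta$.

By \eqref{trans}, each of the observations $O$, $(A_0,O)$, $A_1$, $Y'_u$ and $Y'_{2u}$ has $\Delta(\cdot|V)\le K\Theta$. Lemma \ref{L3} and the I-MMSE relation then give
\begin{gather}
I(A_0,O;V|W)\ge\iota(\gamma_i)-K\Theta,\qquad I(A_0;V|W,O)\ge m_i/K-K\Theta,\label{cmp1}\\
\Upsilon(2u)\ge\iota(\gamma_i)-K\Theta,\qquad\Upsilon(u)\le\iota(2/u)+K\Theta\le\iota(\gamma_i)+K(m_i+\Theta).\label{cmp2}
\end{gather}
Under \eqref{sep}, they also give
\begin{equation}\label{cmp3}
I(X;V|W)\ge I(A_1;V|W)\ge\iota(\gamma_1)-K\Theta .
\end{equation}

\subsubsection{Second rate bound}
The vector $O$ is generated from $(V,X_j)$ and independent noise. Therefore
\begin{align*}
r_i(V)-r_i(W)&=I(X_i;V|W,X_j)\ge I(X_i;V|W,X_j,O)\\
&=I(X;V|W,O)-I(X_j;V|W,O)\\
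&\ge I(A_0;V|W,O)-I(X_j;V|O).
\end{align*}
With \eqref{core} and \eqref{cmp1}, this gives $r_i(W)\le\phi_i(Q)-m_i/K+K\Theta$. Combine this bound, with a small fixed weight, and \eqref{bdA}, with the complementary weight. The result is
\begin{equation}\label{bdB}
r_i(W)\le\phi_i(Q)-\tfrac12d_i+\tfrac\epsilon2d-m_i/K+Kw .
\end{equation}

\subsubsection{Information about the noise}
We have $I(Y;V)=\frac12\log(v/\beta)+\Delta(Y|V)-\Delta(Y)$ and $\Delta(Y)\le\Delta(B)$. Also
\[
a(W)=I(Y;V)-I(S;V)-I(Y;V|W,X).
\]
Hence \eqref{upS} and \eqref{chi} give
\begin{equation}\label{bda}
a(W)\ge\psi(Q)+\Delta(Y|V)-K\Theta-I(Y;V|W,X).
\end{equation}
The last term equals $I(Y;V|W)-I(X;V|W)$. By \eqref{loc2} and \eqref{cmp2},
\[
I(Y;V|W)\le\iota(\gamma_i)+K(m_i+\Theta)+3\,\Xi/t .
\]
Furthermore, $I(X;V|W)\ge I(A_0,O;V|W)-I(O;V|W,X)$. Since $\|\hat Y-S\|\le1+\sqrt Q$, for small $b$ we have
\[
I(O;V|W,X)\le\frac12\log\Big(1+\frac{(1+\sqrt Q)^2}{c_js_i^2}\Big)\le\frac12\log F_i+\epsilon .
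\]
Using \eqref{cmp1} in general, and \eqref{cmp3} under \eqref{sep}, we conclude that
\begin{align}
I(Y;V|W,X)&\le3\,\Xi/t+K(m_i+\Theta)+\tfrac12\log F_i+\epsilon,\label{cost1}\\
I(Y;V|W,X)&\le3\,\Xi/t+K(m_1+\Theta)\qquad\text{if \eqref{sep} holds}.\label{cost2}
\end{align}

\subsection{Completion of the Proof}
Put $x=Q/(1+Q)$, $x^*=Q^*/(1+Q^*)$ and $h(y)=y-1-\log y$. Then $\phi_i(Q)=\phi_i(0)+\frac12\log(1-\kappa_ix)$ and $\psi(Q)=-\frac12\log x$. The tangent bound for the concave function $\log(1-\kappa_ix)$ gives
\[
\phi_i(Q)-\lambda_i\psi(Q)\le\phi_i(Q^*)-\lambda_i\psi(Q^*)-\tfrac12\lambda_ih(x/x^*).
\]
We have $1/x=1/\beta+1-1/v$. So the derivative of $h(x/x^*)$ with respect to $\log\beta$ is
\[
\frac{\beta/b-1}{(1+(1-1/v)\beta)^2}.
\]
Hence $h(x/x^*)\ge h(\beta/b)/4$ for $\beta,b\le1$. Moreover, $\Delta_0=\Delta(Y|V)+\frac12h(\beta/b)$. Inserting \eqref{bdB} and \eqref{bda} in the definition of $L_i$, we find
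\begin{equation}\label{final}
L_i\ge\tfrac12d_i-\tfrac\epsilon2d+\tfrac14\lambda_i\Delta_0+m_i/K-Kw-K\lambda_i\Theta-\lambda_iI(Y;V|W,X).
\end{equation}

It remains to absorb the errors. By \eqref{loc3} and \eqref{cmp2}, $\Xi\le K(b\Delta_0+m_i+d+w)$. For small $b$, \eqref{loc1} allows us to drop $w$ from the right side. The ratio $\lambda_i/b$ is bounded above and below by positive constants, and $t\ge b^{2/3}$. Therefore
\[
w+\lambda_i\,\Xi/t+\lambda_i(m_i+\Theta)\le K\Big(\frac1{\log(1/b)}+b^{1/3}\Big)(\lambda_i\Delta_0+m_i+d).
\]
For small $Q_0$, any fixed multiple of the left side is absorbed by $\frac14\lambda_i\Delta_0$, by half of the term $m_i/K$ in \eqref{final}, and by $\frac\epsilon2d$.

Now \eqref{final} and \eqref{cost1} prove \eqref{E1}. Under \eqref{sep}, \eqref{final} and \eqref{cost2} give
\[
L_1\ge\tfrac12d_1-\epsilon d+m_1/K,\qquad L_2\ge\tfrac12d_2-\epsilon d-KQ^*m_1 .
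\]
The first inequality implies that $m_1\le K(L_1+\epsilon d)$. Substituting this in the second proves \eqref{E2} with $2\epsilon$ in place of $\epsilon$. Since $\epsilon$ was arbitrary, Theorem \ref{T3} follows.

\begin{remark}
The factors $F_i$ enter only through \eqref{cost1}. They allow for a relay that leaves some ambiguity about $Y$ even when both codewords are known. Condition \eqref{sep} excludes any gain from such an ambiguity. We have not been able to exclude it when $P_1=P_2$.
\end{remark}

\section{Numerical Results}\label{S6}
Consider first equal uplink SNRs $P$, equal downlinks and $\alpha=1/2$. By Theorem \ref{T1}, the relay power that any scheme can save over LCF1 is asymptotically at most a factor $1+1/(P+P^2)$. This is $1.76$ dB at $P=0$ dB, $0.04$ dB at $P=10$ dB, and $0.0004$ dB at $P=20$ dB.

Next, let \eqref{sep} hold and let $\Gamma_1=k\Gamma_2$ with $k>1$ fixed. This includes reciprocal channels with equal terminal powers and equal noise variances. In units of $s_1/(4\Gamma_2)$, Theorem \ref{T1} shows that the optimal gap tends to
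\[
\kappa_1+\kappa_2/k .
\]
It is attained with $p=1$ in Subsection \ref{S3a}, where the relay sends only its quantization error.

For LCF2 at $\alpha=1/2$, let $y/\Gamma_2$ be the fraction of power in the refinement layer. The rates in \cite[Theorem 2]{smirani} give, in the same units, the limiting gap
\[
\min_{y\ge0}\Big[\kappa_1(1+y)+\kappa_2\frac{1+y}{1+ky}\Big]>\kappa_1+\frac{\kappa_2}k .
\]
For $P_1=20$, $P_2=1.58$ and $k=4$, the coefficient is $1.56$ for LCF1, $1.53$ for LCF2 and $1.11$ for the optimum. In this limit, LCF2 needs about $1.4$ dB more relay power than is necessary.

\section{Conclusion}\label{S7}
We have given a converse for the two-phase Gaussian TWRC with strong downlinks that applies to arbitrary codes and relay mappings. For phases of equal length, it determines asymptotically the gap to the uplink bound within an explicit factor, at all uplink SNRs and all downlink ratios. For separated uplinks, CF achieves the sum capacity when the downlinks are equal and strong enough. When the stronger sender has the stronger downlink and the phases have equal length, hybrid relaying is optimal to first order and LCF2 is not.

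Two problems remain open: removing the factors $F_i$ for equal uplinks, and replacing the first-order result for reciprocal channels by an exact one.

\end{document}
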